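\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ll}{\langle}
\newcommand{\Rr}{\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

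\title[The Gaussian tail exponent of self-normalized SGLD]
{On the Range of the Gaussian Tail Exponent for Self-normalized Averages of Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the self-normalized average $\W_\eta$ of $m$ steps of stationary stochastic gradient Langevin dynamics, with step size $\eta$, satisfies $\ln\PP(\W_\eta>x)\sim-x^2/2$. We assume a fixed temperature, Lipschitz dissipative gradients, uniformly sub-Gaussian gradient noise and $\eta^{-1}|\ln\eta|\ll m=O(\eta^{-2})$. For every nonconstant Lipschitz test function, the upper bound holds for $1\ll x\ll\sqrt{m\eta\Lambda_\eta}$, where $\Lambda_\eta$ is the ground state energy of a Schr\"odinger operator built from the limiting solution of Stein's equation. If this solution has a nondegenerate local minimum, the matching lower bound holds too. If also $m\asymp\eta^{-2}$, the range is sharp, and beyond it the tail is at least of Poisson type. Under a further nondegeneracy condition the sharp range is $x\ll\sqrt m$ for all $m$ as above, far past the large deviation scale $\sqrt{m\eta}$. On the other hand, for a Gaussian target and a smooth test function the Gaussian exponent can end exactly at $\sqrt{2m\eta}$. This example contradicts two ranges stated in the literature.
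\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\psi:\R^d\times\R^r\to\R$ be a possibly nonconvex loss, let $\zeta$ have law $\nu$, and put $P(\omega)=\E\psi(\omega,\zeta)$. The stochastic gradient Langevin dynamics (SGLD) of \cite{WT} searches for small values of $P$ by the recursion
\begin{equation}\label{e:sgld}
\omega_k=\omega_{k-1}-\eta\nabla\psi(\omega_{k-1},\zeta_k)+\sqrt{\eta\delta}\,\xi_k .
\end{equation}
Here $\eta$ is the step size, $\delta$ is the temperature, and the variables $\zeta_k\sim\nu$ and $\xi_k\sim N(0,I_d)$ are all independent.

Dai, Fan and Lu \cite{DFL} approximate \eqref{e:sgld} by a stochastic differential equation (SDE) with generator $\cL$ and invariant measure $\pi$. For a Lipschitz function $h$ they solve Stein's equation $\cL f=h-\pi(h)$ and consider
\begin{equation}\label{e:W}
\W_\eta=\frac{\sqrt{m\eta}\,(\Pi_\eta(h)-\pi(h))}{\sqrt{\delta\Y_\eta}},\qquad
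\Pi_\eta(h)=\frac1m\sum_{k=0}^{m-1}h(\omega_k),\qquad
\Y_\eta=\frac1m\sum_{k=0}^{m-1}|\nabla f(\omega_k)|^2 .
\end{equation}
Their main theorem is a Cram\'er-type estimate of the ratio $\PP(\W_\eta>x)/(1-\Phi(x))$.

Self-normalized large and moderate deviations for independent variables go back to \cite{Shao,JSW}; see \cite{Faure} for Markov chains and \cite{FS} for martingales. For the Euler--Maruyama scheme with $m=[\eta^{-2}]$, the statistic \eqref{e:W} was studied in \cite{LTX} and \cite{FHX}, where the ratio is stated to tend to one for $x=o(\eta^{-1/6})$ and $x=o(\eta^{-1/4})$ respectively. Later papers treat the Milstein scheme \cite{CJW} and stochastic gradient descent \cite{CJLW}. For deterministic normalizations, see the moderate deviation principles in \cite{GS} and the Cram\'er-type bounds in \cite{Jirak}.

A run of $m$ steps contains about $m\eta$ effectively independent observations, so $x\asymp\sqrt{m\eta}$ is the large deviation scale. If $h$ is bounded and $\Y_\eta$ is replaced by a constant, the statistic cannot exceed this order. Two stated ranges nevertheless go past it. Theorem 2.5(i) of \cite{DFL} allows $x=o(\eta^{-1/12})$ however slowly $m\eta$ grows. Theorem 2.1 and Corollary 2.2 of \cite{FHX} assert the Gaussian exponent for $x=o(\eta^{-3/4})$, while $\sqrt{m\eta}\sim\eta^{-1/2}$ there. We therefore ask for which $x\to\infty$ one has
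\begin{equation}\label{e:G}
\ln\PP(\W_\eta>x)\sim-x^2/2 .
\end{equation}
Every Cram\'er-type equivalence implies \eqref{e:G}, so a failure of \eqref{e:G} limits all results of that kind.

In this paper we relate \eqref{e:G} to the cost of making $\Y_\eta$ small. This cost is measured by a ground state energy $\Lambda_\eta$, defined in \eqref{e:lambda} from the limit $f_0$ of $f$ as $\eta\to0$. We work with a stationary chain, fixed $\delta$, Lipschitz dissipative gradients, uniformly sub-Gaussian gradient noise and $\eta^{-1}|\ln\eta|\ll m=O(\eta^{-2})$, and prove the following.
\begin{itemize}
\item The upper bound in \eqref{e:G} holds for $x\ll\sqrt{m\eta\Lambda_\eta}$ and every nonconstant Lipschitz $h$. If $f_0$ has a nondegenerate local minimum, then \eqref{e:G} holds in this range, and for $m\asymp\eta^{-2}$ it fails for $x\gg\sqrt{m\eta\Lambda_\eta}$.
\item If $f_0$ has such a minimum and satisfies the nondegeneracy condition \eqref{e:nondeg}, the threshold is $\sqrt m$. When the minimum is the only critical point, $|\nabla f_0|$ is bounded below at infinity and $m=o(\eta^{-2})$, we also compute the large deviation rate at $x=a\sqrt m$. In dimension one it does not depend on the model.
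\item For $m\asymp\eta^{-2}$, every power of $\eta$ from $\eta^{-1/2}$ to $\eta^{-1}$ is the threshold of some smooth bounded $h$. An example at the lower end satisfies $\ln\PP(\W_\eta>x)\sim-\min\{x^2/2,m\eta\}$ for $\ln x=o(m\eta)$. It contradicts both ranges in the previous paragraph.
\end{itemize}
Our positive results concern the logarithm of the tail. They do not bound the relative error for small $x$.

The proof starts by comparing the law of the whole SGLD trajectory with that of the sampled Langevin diffusion. This step uses Girsanov's theorem as in \cite{RRT}, the second-order cancellation of gradient noise found for relative entropy in \cite{DNR}, and Wang's Harnack inequality \cite{Wang}; see \cite{GT} for related R\'enyi bounds. We then apply the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ} to the numerator and also to the Riemann sum error of the normalizer. Mean square bounds for such errors are known \cite{AC}, but we need a bound in terms of the random normalizer itself. The Gaussian lower bound comes from a change of drift. Its exactly quadratic cost reflects the likelihood interpretation of self-normalized martingales; compare \cite{Myk95,Myk99}.

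Section \ref{sec:2} states the results and Section \ref{sec:3} collects the lemmas. The theorems are proved in Section \ref{sec:4}, and the lemmas in Sections \ref{sec:5} and \ref{sec:6} and the appendices.

We write $B(z,r)$ for a Euclidean ball, $\Lip(g)$ for a Lipschitz constant, $\Ll\cdot,\cdot\Rr_{\mathrm{HS}}$ for the Hilbert--Schmidt product and $\Phi$ for the standard normal distribution function. Limits are taken as $\eta\to0$, with $m$ and $x$ depending on $\eta$, and inequalities are asserted for small $\eta$. Positive constants $c,C$ may depend on the model, on $h$ and on $\sup m\eta^2$, but not on $\eta$ or $x$. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ for $cb\le a\le Cb$.

\section{Diffusion approximation and main results}\label{sec:2}

The following two assumptions are in force throughout.

\begin{assumption}\label{a1}
For some $L,K_1>0$ and $K_2\ge0$, and all $y,z\in\R^d$ and $w\in\R^r$,
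\begin{gather*}
|\nabla\psi(y,w)-\nabla\psi(z,w)|\le L|y-z|,\\
\Ll y-z,\nabla\psi(y,w)-\nabla\psi(z,w)\Rr\ge K_1|y-z|^2-K_2 .
\end{gather*}
\end{assumption}

\begin{assumption}\label{a2}
The noise $N(y,\zeta)=\nabla\psi(y,\zeta)-\nabla P(y)$ has mean zero, and for some $K_\zeta>0$ we have $\sup_y\E\exp\{K_\zeta|N(y,\zeta)|^2\}<\infty$.
\end{assumption}

Assumption \ref{a1} is that of \cite{DFL}, and $\nabla P$ inherits both inequalities. Assumption 2.2 of \cite{DFL} is stated for the uncentred gradient. It cannot hold uniformly in $y$ together with dissipativity, and the proofs there use it at $y=0$. We keep the uniformity and centre the gradient, so noise that grows with $|y|$ is not covered.

Put $\Sigma(y)=\E[N(y,\zeta)N(y,\zeta)^\top]$, which is bounded and Lipschitz. The SDE of \cite{DFL} has drift $-\nabla P$ and diffusion matrix $(\eta\Sigma+\delta I_d)^{1/2}$. Its generator is
\[
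\cL g=\cL_0g+\frac\eta2\Ll\Sigma,\nabla^2g\Rr_{\mathrm{HS}},\qquad
\cL_0g=-\Ll\nabla P,\nabla g\Rr+\frac\delta2\Delta g .
\]
For small $\eta$, this SDE and the chain \eqref{e:sgld} are exponentially ergodic, by the usual argument with the Lyapunov function $1+|y|^2$. Their invariant measures are $\pi$ and $\pi_\eta$. The operator $\cL_0$ generates the Langevin diffusion, which is reversible for $\mu(\dif y)\propto e^{-2P(y)/\delta}\dif y$.

Fix $\delta>0$ and a nonconstant Lipschitz function $h$, and put $\bar h=h-\mu(h)$. Let
\[
f=-\int_0^\infty e^{t\cL}(h-\pi(h))\,\dif t,\qquad f_0=-\int_0^\infty e^{t\cL_0}\bar h\,\dif t
\]
be the solutions of $\cL f=h-\pi(h)$ and $\cL_0f_0=\bar h$. Define $\W_\eta$ by \eqref{e:W}, with $\W_\eta=0$ if $\Y_\eta=0$. In all statements,
\begin{equation}\label{e:regime}
\omega_0\sim\pi_\eta,\qquad m\eta/|\ln\eta|\to\infty,\qquad m=O(\eta^{-2}).
\end{equation}
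The ground state energy of $-\cL_0+\theta^2\delta|\nabla f_0|^2$ is
\begin{equation}\label{e:lambda}
\lambda(\theta)=\inf_{u\in H^1(\mu),\ \mu(u^2)=1}\delta\,\mu\Big(\frac12|\nabla u|^2+\theta^2|\nabla f_0|^2u^2\Big),
\qquad\text{and we put}\quad\Lambda_\eta=\lambda(1/\eta).
\end{equation}
We shall see that $\Lambda_\eta\ge\lambda(1)>0$. A \emph{nondegenerate local minimum} of $f_0$ is a point $z_0$ such that $\nabla f_0(z_0)=0$ and $H=\nabla^2f_0(z_0)$ is positive definite.

\begin{theorem}\label{t:gauss}
Let $x\to\infty$ with $x^2=o(m\eta\Lambda_\eta)$. Then
\[
\limsup x^{-2}\ln\PP(|\W_\eta|>x)\le-1/2 .
\]
If in addition $x^2=O(m\eta)$, or $f_0$ has a nondegenerate local minimum, then \eqref{e:G} holds.
\end{theorem}

The next theorem is the lower bound that ends this range.

\begin{theorem}\label{t:break}
Suppose that $f_0$ has a nondegenerate local minimum, and put
\[
\kappa=\min\big\{m,\ m\eta\Lambda_\eta+\eta^{-1}\sqrt{\Lambda_\eta}\big\}.
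\]
Then $\Lambda_\eta\le C/\eta$, and for small $\eta$ and all $x\ge\sqrt\kappa$,
\[
\PP(\W_\eta>x)\ge\exp\Big\{-Cx\sqrt\kappa\,\ln\frac{ex}{\sqrt\kappa}\Big\}.
\]
\end{theorem}

We call $x_*$ the \emph{Gaussian threshold} if $x^{-2}\ln\PP(\W_\eta>x)$ tends to $-1/2$ whenever $1\ll x\ll x_*$, and tends to $0$ whenever $x\gg x_*$.

\begin{corollary}\label{c:main}
(i) Suppose that $f_0$ has a nondegenerate local minimum and $m\eta^2\sqrt{\Lambda_\eta}\ge c$. The second condition is automatic if $m\asymp\eta^{-2}$. Then the Gaussian threshold is $\sqrt{m\eta\Lambda_\eta}$.

(ii) Suppose that $f_0$ has a nondegenerate local minimum and
\begin{equation}\label{e:nondeg}
\inf_y\big(|\bar h(y)|+|\nabla f_0(y)|\big)>0 .
\end{equation}
Then the Gaussian threshold is $\sqrt m$ for every $m$ satisfying \eqref{e:regime}.

(iii) If $\{\bar h=0\}$ has Lebesgue measure zero, then for every $a>0$,
\[
(m\eta)^{-1}\ln\PP(\pm\W_\eta>a\sqrt{m\eta})\to-a^2/2 .
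\]
\end{corollary}

When $f_0$ has a single critical point, the crossover at $\sqrt m$ is explicit.

\begin{theorem}\label{t:ldp}
Let $m=o(\eta^{-2})$. Suppose that the only critical point of $f_0$ is a nondegenerate local minimum and that $\liminf_{|y|\to\infty}|\nabla f_0(y)|>0$. Let $\alpha_1,\dots,\alpha_d$ be the eigenvalues of $H/\tr H$. Then for every $a>0$,
\[
\frac1m\ln\PP(\W_\eta>a\sqrt m)\to-I(a),\qquad
I(a)=\sup_{t\ge0}\Big\{\sum_{i=1}^d\arsinh(\alpha_it)-\frac{t^2}{2a^2}\Big\}.
\]
\end{theorem}

We have $I(a)<a^2/2$ for all $a>0$, $I(a)\sim a^2/2$ as $a\to0$, and $I(a)=d\ln a+O(1)$ as $a\to\infty$. For $d=1$ the rate does not depend on $\psi$, $\nu$, $\delta$ or $h$. Moreover, $h(y)=-|y|$ satisfies the hypotheses in every one-dimensional model. Indeed, $f_0'(y)=\frac2\delta e^{2P(y)/\delta}\int_{-\infty}^y\bar he^{-2P/\delta}$ vanishes exactly once, at a point where $\bar h>0$. It stays away from zero at infinity because $|\bar h|\ge c|P'|$ there.

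The smaller thresholds occur already for a Gaussian target.

\begin{theorem}\label{t:ex}
Let $d=\delta=1$ and $\psi(y,\zeta)=y^2/4+y\zeta$, where $\zeta$ is centred and sub-Gaussian, possibly zero. Thus $\mu=N(0,1)$.

(i) For $0<\beta\le1$ put $F(y)=y(1+y^2)^{-1/\beta}$ and $h(y)=(F'(y)-yF(y))/2$. Then $\Lambda_\eta\asymp\eta^{-\beta}$. If $m\ge c\eta^{-2+\beta/2}$, the Gaussian threshold is $\sqrt{m\eta^{1-\beta}}$.

(ii) Let $h$ be odd, Lipschitz, positive on $(0,1)$, nonincreasing near $1$ and zero on $[1,\infty)$. Then the Gaussian threshold is $\sqrt{m\eta}$. More precisely, if $x\to\infty$ and $\ln x=o(m\eta)$, then
\[
\ln\PP(\W_\eta>x)\sim-\min\{x^2/2,\ m\eta\}.
\]
\end{theorem}

\begin{remark}
In (ii) one may take $h\in C_c^\infty(\R)$. At $x=2\sqrt{m\eta}$ we get
\[
\frac{\PP(\W_\eta>x)}{1-\Phi(x)}=e^{(1+o(1))m\eta}.
\]
For $m=[\eta^{-9/8}]$ we have $x=o(\eta^{-1/12})$. This contradicts \cite[Theorem 2.5(i)]{DFL}, whether its noise assumption is centred or imposed at $y=0$. For $\zeta=0$ and $m=[\eta^{-2}]$ it contradicts the ranges of Theorem 2.1 and Corollary 2.2 in the arXiv version of \cite{FHX}. The argument there uses concentration of $\Y_\eta$ at speed $m$, whereas in this example $\Y_\eta$ is close to zero with probability at least $e^{-(1+o(1))m\eta}$. The example does not contradict the ratio statement of \cite{FHX} for $x=o(\eta^{-1/4})$.
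\end{remark}

\begin{remark}
If $\eta\Lambda_\eta\to0$ and $m\eta^2\sqrt{\Lambda_\eta}\to0$, there is a gap between Theorems \ref{t:gauss} and \ref{t:break}. We do not determine the threshold of a general $h$ in that case, nor when $f_0$ has no nondegenerate local minimum.
\end{remark}

\section{Auxiliary lemmas for the proof}\label{sec:3}

The substitution $\omega=\sqrt\delta\,\omega'$ preserves the assumptions, $\W_\eta$ and $\lambda$. We therefore take $\delta=1$, and add a constant to $P$ so that $\mu(\dif y)=e^{-2P(y)}\dif y$. Put $T=m\eta$ and $\Lambda=\Lambda_\eta$. Let
\[
\dif X_t=-\nabla P(X_t)\dif t+\dif B_t,\qquad X_0\sim\mu,
\]
and let $\mathsf P_t$ be the semigroup of $X$. For $t=n\eta$ with $n\le m$, define
\begin{align*}
S_t&=\int_0^t\bar h(X_s)\dif s,& V_t&=\int_0^t|\nabla f_0(X_s)|^2\dif s,\\
S^\eta_t&=\eta\sum_{k<n}\big(h(X_{k\eta})-\pi(h)\big),& V^\eta_t&=\eta\sum_{k<n}|\nabla f(X_{k\eta})|^2 .
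\end{align*}
We omit the subscript when $t=T$. Then $W^\eta=S^\eta/\sqrt{V^\eta}$ is the same function of $\mathbf X=(X_{k\eta})_{k<m}$ as $\W_\eta$ is of $\boldsymbol\omega=(\omega_k)_{k<m}$. Write $\cE_\theta(u)$ for the quadratic form in \eqref{e:lambda} and $\gamma_t$ for the density of $N(0,tI_d)$.

\begin{lemma}\label{l:spec}
(i) For $u\in H^1(\mu)$ we have $\mu(|y|^2u^2)\le C(\cE_0(u)+\mu(u^2))$, and $H^1(\mu)$ embeds compactly in $L^2(\mu)$. The infimum $\lambda(\theta)$ is attained, and it is positive for $\theta>0$.

(ii) The transition density of $X$ satisfies $p_t(y,z)\le e^{Ct+P(y)-P(z)}\gamma_t(z-y)$ a.e.

(iii) For $v>0$ and $u\in H^1(\mu)$ with $\mu(u^2)=1$,
\[
\PP(V_t<v)\le e^{\theta^2v-t\lambda(\theta)},\qquad
\E\big[u(X_0)u(X_t)e^{-\theta^2V_t}\big]\ge e^{-t\cE_\theta(u)} .
\]

(iv) For $\theta\ge1$, $z\in\R^d$ and $0<r\le1$,
\begin{align*}
\lambda(\theta)&\ge c\inf_y\big\{|y|^2+\theta\min(\bar h(y)^2,1)+\theta^2|\nabla f_0(y)|^2\big\},\\
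\lambda(\theta)&\le C\big(r^{-2}+|z|^2+\theta^2\sup\nolimits_{B(z,r)}|\nabla f_0|^2\big).
\end{align*}

(v) If $\lambda_\infty=\lim_{\theta\to\infty}\lambda(\theta)$ is finite, there is $u\in H^1(\mu)$ with $\mu(u^2)=1$, $\cE_0(u)\le\lambda_\infty$ and $u\nabla f_0=0$ a.e.
\end{lemma}

\begin{lemma}\label{l:comp}
For every $p>1$ there are $C_p,\eta_p>0$ such that, for $\eta\le\eta_p$ and all Borel sets $A\subset(\R^d)^m$,
\[
\PP(\boldsymbol\omega\in A)^p\le C_p\,\PP(\mathbf X\in A),\qquad
\PP(\mathbf X\in A)^p\le C_p\,\PP(\boldsymbol\omega\in A).
\]
\end{lemma}

These two lemmas are proved in Appendices \ref{app:A} and \ref{app:B}. Letting $p\downarrow1$ in Lemma \ref{l:comp}, we see that logarithmic asymptotics for the tails of $W^\eta$ carry over to $\W_\eta$.

\begin{lemma}\label{l:stein}
The functions $f_0$ and $f$ are of class $C^2$, the derivatives $\nabla f_0$ and $\nabla^2f_0$ are bounded, and
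\[
|\pi(h)-\mu(h)|+\|\nabla f-\nabla f_0\|_\infty+\|\nabla^2f-\nabla^2f_0\|_\infty\le C\eta .
\]
\end{lemma}

The proof is in Section \ref{sec:5}. The next two lemmas are proved in Section \ref{sec:6}.

\begin{lemma}\label{l:LZ}
Let $t=n\eta\le T$ and $r,v>0$. Outside an event of probability at most $12e^{-r^2/2}$, the inequality $V_t\le v$ implies
\begin{gather*}
|S_t|\le r\sqrt v,\qquad |S^\eta_t-S_t|\le C\eta(T+r^2),\\
|V^\eta_t-V_t|\le C\eta\sqrt{v(T+r^2)}+C\eta^2(T+r^2).
\end{gather*}
\end{lemma}

\begin{lemma}\label{l:low}
Let $x\to\infty$. If $x^2=O(T)$, or if $f_0$ has a nondegenerate local minimum, then
$\liminf x^{-2}\ln\PP(S>x\sqrt V)\ge-1/2$.
\end{lemma}

We quote two known results. Below, $C^{1/2}$ and $C^{2+1/2}$ are the H\"older spaces on $\R^d$ in which the function and the relevant derivatives are bounded.

\begin{lemma}\label{l:known}
(i) \cite{Eberle} Let $\nabla\tilde P$ satisfy the two inequalities of Assumption \ref{a1}. Then the semigroup generated by $\frac12\Delta-\Ll\nabla\tilde P,\nabla\Rr$ satisfies $\Lip(\tilde{\mathsf P}_tg)\le Ce^{-ct}\Lip(g)$, where $c$ and $C$ depend only on $L,K_1,K_2$.

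(ii) \cite[Theorems 2.4 and 2.6]{KP} If $\nabla P$ is Lipschitz, then for each $g\in C^{1/2}$ the equation $\cL_0u-u=g$ has a unique solution $u\in C^{2+1/2}$, and $\|u\|_{C^{2+1/2}}\le C\|g\|_{C^{1/2}}$.
\end{lemma}

We also use the standard entropy inequality: if $\tilde\PP$ has relative entropy $\mathcal H$ with respect to $\PP$, then
\begin{equation}\label{e:ent}
\ln\PP(A)\ge-(\mathcal H+\ln2)/\tilde\PP(A).
\end{equation}

\section{Proof of the main results}\label{sec:4}

We first show that the discretization is harmless unless the normalizer is very small.

\begin{proposition}\label{p:key}
Let $x\to\infty$ and let $v=v(\eta)>0$ satisfy
\begin{equation}\label{e:v}
\eta(T+x^2)=o(x\sqrt v),\qquad \ln\ln(3+T/v)=o(x^2).
\end{equation}
Then $\PP(|W^\eta|>x,\ V\ge v)\le e^{-(1-o(1))x^2/2}$. Moreover, for each $\e\in(0,1/4)$ and small $\eta$,
\[
\PP(W^\eta>x)\ge\PP\big(S>(1+\e)x\sqrt V\big)-e^{-x^2}-\PP(V<v).
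\]
\end{proposition}

\begin{proof}
Let $r\le2x$ and apply Lemma \ref{l:LZ} at the levels $(1+\e)^iv$, $i\ge1$. Since $V\le CT$, only $e^{o(x^2)}$ levels are needed. If $V\ge v$, one of them lies in $[V,(1+\e)V]$. Also $\eta\sqrt{T+x^2}=o(\sqrt v)$ by \eqref{e:v}. Hence, outside an event of probability at most $e^{o(x^2)-r^2/2}$, the inequality $V\ge v$ implies
\[
|S|\le r\sqrt{(1+\e)V},\qquad |S^\eta-S|\le o(1)\,x\sqrt V,\qquad |V^\eta-V|\le o(1)\,V,
\]
where the terms $o(1)$ are deterministic. For $r=(1-\e)x$ these bounds give $|W^\eta|<x$, and the first claim follows as $\e\to0$. For $r=2x$ they show that $S>(1+\e)x\sqrt V$ implies $W^\eta>x$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
Passing to subsequences, we may assume that $x^2=o(T)$ or that $x^2\ge cT$. Take $\theta=1$ in the first case and $\theta=1/\eta$ in the second, and put $v=T\lambda(\theta)/(2\theta^2)$.

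In the first case $v\asymp T$, and \eqref{e:v} holds because $\eta\sqrt T\to0$. In the second case $\eta(T+x^2)\le C\eta x^2=o(x\eta\sqrt{T\Lambda})$ and $T/v\le C\eta^{-2}$, so \eqref{e:v} follows from \eqref{e:regime}. In both cases Lemma \ref{l:spec}(iii) gives $\PP(V<v)\le e^{-T\lambda(\theta)/2}$, and $T\lambda(\theta)\gg x^2$. The theorem now follows from Proposition \ref{p:key} and Lemmas \ref{l:low} and \ref{l:comp}.
\end{proof}

In the next two proofs $z_0$ is a nondegenerate local minimum of $f_0$, and
\[
b=\bar h(z_0)=\tfrac12\tr H>0 .
\]
By Lemma \ref{l:stein}, $f$ is uniformly convex on a fixed ball around $z_0$, and $|\nabla f(z_0)|\le C\eta$. So $f$ has a critical point $z_\eta=z_0+O(\eta)$, and there is a fixed $r_0>0$ such that
\begin{equation}\label{e:loc}
h(y)-\pi(h)\ge b/2,\qquad c|y-z_\eta|\le|\nabla f(y)|\le C|y-z_\eta|\qquad\text{for }y\in B(z_\eta,r_0).
\end{equation}

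\begin{proof}[Proof of Theorem \ref{t:break}]
Lemma \ref{l:spec}(iv) with $z=z_0$ and $r=\sqrt\eta$ gives $\Lambda\le C/\eta$. Since $|N(y,\zeta)|\le C$ with probability at least $1/2$, the Gaussian term in \eqref{e:sgld} gives, for $0<\rho\le1$,
\begin{equation}\label{e:step}
\PP\big(\omega_1\in B(z,\rho\sqrt\eta)\mid\omega_0=y\big)\ge c\rho^d\exp\{-C|y-z|^2/\eta-C\eta|y|^2\}.
\end{equation}
Put $D_\rho=B(z_\eta,\rho\sqrt\eta)$.

\textit{a) Staying near the critical point.} If all $m$ iterates lie in $D_\rho$, then almost surely $\Y_\eta>0$, and $\W_\eta\ge c_0\sqrt m/\rho$ by \eqref{e:loc}. Lemma \ref{l:comp} with $p=2$ gives $\pi_\eta(D_\rho)\ge c(\rho\sqrt\eta)^{2d}$. Take $\rho=\min\{1,c_0\sqrt m/(2x)\}$ and use \eqref{e:step} and $|\ln\eta|\le m$. We obtain
\[
\PP(\W_\eta>x)\ge\exp\{-Cm\ln(e+x/\sqrt m)\},\qquad x>0 .
\]
Let $C_1\ge1$ be a constant, to be fixed in c). Since $\kappa\le m$, the last bound proves the theorem when $x\sqrt\kappa\ge m/(8C_1)$.

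From now on let $x\sqrt\kappa<m/(8C_1)$. Then $\kappa<m$, so $\kappa=T\Lambda+\sqrt\Lambda/\eta$. We let the chain spend most of the run where $|\nabla f|$ is small, and move it to $D_\rho$ near the end.

Let $u$ be a normalized minimizer of $\cE_{1/\eta}$. By Lemma \ref{l:spec}(i), we can take $R=C\sqrt\Lambda\ge2+|z_0|$ such that $u^2\mu$ gives mass at least $1/2$ to $B(0,R/2)$. Put
\[
n=\lceil C_1x\sqrt\kappa\rceil,\qquad j=\lceil R\rceil,\qquad l=m-n-j,\qquad t=l\eta,\qquad\rho=\sqrt{\kappa/n}\le1 .
\]
We have $j\le C\eta\kappa\le n\le m/4$, so $T/2\le t\le T$. The constants in b) and c) do not depend on $C_1$.

\textit{b) The first $l$ iterates.} Multiply $u$ by a $1$-Lipschitz cutoff that equals one on $B(0,R/2)$ and zero outside $B(0,R)$, and normalize. The resulting function $\tilde u$ has $\cE_{1/\eta}(\tilde u)\le C\Lambda$. By Lemma \ref{l:spec}(ii), the density of $(X_0,X_t)$ with respect to $\mu\otimes\mu$ is at most $e^{C(T+R^2)}\le e^{CT\Lambda}$ on $B(0,R)^2$. Thus $\E[\tilde u(X_0)^2\tilde u(X_t)^2]\le e^{CT\Lambda}$. Lemma \ref{l:spec}(iii) and the Cauchy--Schwarz inequality now give
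\[
\E\big[e^{-2V_t/\eta^2};\ |X_t|\le R\big]\ge e^{-C_2T\Lambda}
\]
for some $C_2$. It follows that
\[
\PP\big(V_t\le C_2\eta^2T\Lambda,\ |X_t|\le R\big)\ge e^{-C_2T\Lambda}-e^{-2C_2T\Lambda}.
\]
Apply Lemma \ref{l:LZ} with $v=C_2\eta^2T\Lambda$ and $r^2=4C_2T\Lambda$, and then Lemma \ref{l:comp} with $p=2$. Since $T\Lambda\le\kappa$, with probability at least $e^{-C\kappa}$ we have
\begin{equation}\label{e:phase1}
\Big|\sum_{k<l}(h(\omega_k)-\pi(h))\Big|\le C\kappa,\qquad
\sum_{k<l}|\nabla f(\omega_k)|^2\le C\eta\kappa,\qquad|\omega_l|\le R .
\end{equation}

\textit{c) The remaining iterates.} For $1\le i\le j$, require $\omega_{l+i}$ to lie within $\rho\sqrt\eta$ of $\omega_l+\frac ij(z_\eta-\omega_l)$. Require all later iterates to lie in $D_\rho$. By \eqref{e:step} and $\eta R^2\le C$, the conditional probability of this given \eqref{e:phase1} is at least
\[
(c\rho^d)^{n+j}e^{-Cj/\eta}\ge\exp\{-Cn\ln(e/\rho)-C\kappa\}.
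\]
The $j$ points $\omega_l,\dots,\omega_{l+j-1}$ change the first sum in \eqref{e:phase1} by at most $CjR\le C\kappa$, and the second by at most $Cj\le C\eta\kappa$. The last $n$ points add at least $bn/2$ to the first sum. To the second they add an amount that is almost surely positive and at most $Cn\rho^2\eta=C\eta\kappa$. Therefore
\[
\W_\eta\ge\frac{bn/2-C\kappa}{C\sqrt\kappa}>x
\]
if $C_1$ is large enough. Finally, $\kappa\le n\le2C_1x\sqrt\kappa$ and $\rho^{-2}\le2C_1x/\sqrt\kappa$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
In (i) we have $\sqrt\Lambda/\eta\le CT\Lambda$, so $\kappa\le CT\Lambda$. In (ii), Lemma \ref{l:spec}(iv) gives $\Lambda\ge c/\eta$, so $\kappa\le m\asymp T\Lambda$. Both statements then follow from Theorems \ref{t:gauss} and \ref{t:break}.

For (iii), note that $\nabla^2f_0=0$ a.e. on $\{\nabla f_0=0\}$. Hence $\bar h=\cL_0f_0=0$ a.e. on this set, which is therefore null. Lemma \ref{l:spec}(v) gives $\Lambda\to\infty$, and we apply Theorem \ref{t:gauss} to $h$ and $-h$.
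\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ldp}]
Use orthonormal coordinates that diagonalize $H$. Put $Z_k=(X_{k\eta}-z_\eta)/\sqrt\eta$ and
\[
q_\eta(z)=\frac{|\nabla f(z_\eta+\sqrt\eta z)|^2}{\eta b^2},\qquad q(z)=4\sum_i\alpha_i^2z_i^2,\qquad
\bar q=\frac1m\sum_{k<m}q_\eta(Z_k),\qquad\bar s=\frac{S^\eta}T .
\]
Then $W^\eta=\sqrt m\,\bar s/(b\sqrt{\bar q})$. By Lemma \ref{l:stein}, \eqref{e:loc} and the hypotheses, $q_\eta\to q$ locally uniformly and
\begin{equation}\label{e:q}
c\min(|z|^2,1/\eta)\le q_\eta(z)\le C|z|^2 .
\end{equation}
For $t>0$ put $\tau_i=\arsinh(\alpha_it)$, $\Psi(t)=\sum_i\tau_i$ and $\phi(z)=\exp\{-\frac12\sum_i(e^{2\tau_i}-1)z_i^2\}$. Let $G$ denote convolution with $\gamma_1$. A Gaussian integral gives the classical identity for the discrete harmonic oscillator,
\begin{equation}\label{e:eig}
e^{-t^2q/2}\,G\phi=e^{-\Psi(t)}\phi .
\end{equation}

\textit{a) Upper bound.} Put $K=(m\eta^2)^{-1/4}\to\infty$ and $v=K\eta^2m$. Condition \eqref{e:v} holds with $x=a\sqrt m$. So the event $\{W^\eta>x,\ V\ge v\}$ has probability at most $e^{-(1-o(1))a^2m/2}$. This is small enough, because $I(a)\le a^2/2$.

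Now consider $\{V<v\}$. Use Lemma \ref{l:LZ} with $r^2=2a^2m$, and the Gaussian tail of $\mu$. Outside an event of probability $O(e^{-a^2m})$, we get $\bar q\le CK$ and $\max_k|X_{k\eta}-z_\eta|\le C\sqrt m$, where $C$ may depend on $a$. Treating the points inside and outside $B(z_\eta,1)$ separately, we deduce from \eqref{e:q} that
\[
|\bar s-b|\le C\big(\eta+\sqrt{\eta K}+\eta K\sqrt m\big)\to0 .
\]
Hence $W^\eta>x$ forces $\bar q\le a^{-2}+o(1)$.

By Lemma \ref{l:spec}(ii), the density of $\mathbf X$ is at most $e^{CT-P(y_0)-P(y_{m-1})}\prod_k\gamma_\eta(y_{k+1}-y_k)$. Since $e^{-P}$ has norm one in $L^2(\R^d)$, rescaling gives
\[
\E e^{-t^2m\bar q/2}\le e^{CT}\big\|e^{-t^2q_\eta/4}Ge^{-t^2q_\eta/4}\big\|_{L^2\to L^2}^{m-1}.
\]
By \eqref{e:q}, $e^{-t^2q_\eta/4}\to e^{-t^2q/4}$ uniformly, so the operator converges in norm. The limit has norm at most $e^{-\Psi(t)}$, by \eqref{e:eig} and Schur's test with the function $e^{t^2q/4}\phi$. As $T=o(m)$, Markov's inequality yields
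\[
\limsup\frac1m\ln\PP\big(\bar q\le a^{-2}+o(1)\big)\le\frac{t^2}{2a^2}-\Psi(t).
\]
Optimize over $t$ and apply Lemma \ref{l:comp}.

\textit{b) Lower bound.} Lemma \ref{l:comp} also applies to the stationary chain with exact gradients, that is, with $\psi=P$. So it suffices to estimate the probability of the same set of paths under that chain. In the variables $Z_k$ it reads
\[
Z_{k+1}=Z_k-\sqrt\eta\,\nabla P(z_\eta+\sqrt\eta Z_k)+\xi_{k+1}.
\]
Fix $a'>a$. The function $\Psi'(t)/t$ decreases from $\infty$ to $0$. Let $t$ solve $\Psi'(t)/t=a'^{-2}$; it attains the supremum in $I(a')$. Define $\tilde\PP$ by conditioning the initial law on $|Z_0|\le1$ and letting
\[
Z_{k+1,i}=e^{-2\tau_i}Z_{k,i}+e^{-\tau_i}\xi_{k+1,i}.
\]
The transition density of this autoregression is $\gamma_1(z'-z)\phi(z')/G\phi(z)$. Its stationary variances are $1/(2\sinh2\tau_i)$, so the stationary mean of $q$ is $\Psi'(t)/t=a'^{-2}$. All moments of $Z_k$ are bounded. Therefore $\bar q\to a'^{-2}$ and $\bar s\to b$ in $\tilde\PP$-probability, and the statistic exceeds $a\sqrt m$ with $\tilde\PP$-probability tending to one.

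By \eqref{e:eig}, the log-likelihood ratio of these transitions with respect to the Gaussian random walk is
\[
\sum_{k<m-1}\big(\Psi(t)-t^2q(Z_k)/2\big)+\ln\frac{\phi(Z_{m-1})}{\phi(Z_0)} .
\]
Its $\tilde\PP$-mean is $mI(a')+o(m)$. The drift $\sqrt\eta\,\nabla P$ adds $O(m\sqrt\eta)$ to the relative entropy. The initial conditioning adds $O(|\ln\eta|)$, by Lemma \ref{l:comp}. Apply \eqref{e:ent} and let $a'\downarrow a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ex}]
(i) Here $\mu(h)=0$ and $f_0'=F$, so $0$ is a nondegenerate local minimum. Since $h(0)=1/2$, the expression under the infimum in Lemma \ref{l:spec}(iv) is at least $c\theta$ near $0$. Elsewhere it is at least $c(y^2+\theta^2|y|^{2-4/\beta})\ge c\theta^\beta$. The upper bound in that lemma, with $z=1+\theta^{\beta/2}$ and $r=1$, gives $\lambda(\theta)\le C\theta^\beta$. Now apply Corollary \ref{c:main}(i).

(ii) Put $\sigma^2=1+\eta\E\zeta^2$. Then $\pi=N(0,\sigma^2)$, $\pi(h)=0$ and
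\[
f'(y)=-\frac2{\sigma^2}\int_{|y|}^\infty h(w)e^{(y^2-w^2)/(2\sigma^2)}\dif w .
\]
The same formula with $\sigma=1$ gives $f_0'$. Both derivatives vanish exactly on $\{|y|\ge1\}$. The function $\varphi(y)=y^2-1$ satisfies $\cL_0\varphi=-\varphi$.

We first prove a lower bound valid for all $x\ge1$. Put $\rho=\sqrt\eta/(3x)$. For $y\in(1-\rho,1)$, the monotonicity of $h$ gives $0<|f'(y)|\le2\rho h(y)$. Suppose that $X_0\in(1-\rho,1)$ and that $X_s>1$ for $\eta\le s\le\eta+T$. Then
\[
W^\eta=\sqrt\eta\,h(X_0)/|f'(X_0)|>x .
\]
The probability that $X_0\in(1-\rho,1)$ and $X_\eta\in(1+\sqrt\eta,1+2\sqrt\eta)$ is at least $c\rho$. Start $X$ at a point $y$ of the latter interval, and let $\tau$ be the hitting time of $1$. Since $e^s\varphi(X_s)$ is a martingale,
\[
\E_y[\varphi(X_T);\tau>T]=e^{-T}\varphi(y)\ge e^{-T}\sqrt\eta .
\]
All moments of $X_T$ are bounded, so H\"older's inequality gives $\PP_y(\tau>T)\ge c_p(e^{-T}\sqrt\eta)^p$ for each $p>1$. Thus
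\begin{equation}\label{e:plateau}
\PP(W^\eta>x)\ge c_p\,\eta^{(1+p)/2}x^{-1}e^{-pT},\qquad x\ge1 .
\end{equation}
In particular $x^{-2}\ln\PP(W^\eta>x)\to0$ when $x^2\gg T$.

Next, for $u\in C_c^\infty(\{|y|>1\})$, integration by parts gives
\[
\cE_0(u)-\mu(u^2)=\tfrac12\mu\big(\varphi^2|(u/\varphi)'|^2\big)\ge0 .
\]
By density, $\cE_0(u)\ge\mu(u^2)$ for every $u\in H^1(\mu)$ that vanishes on $[-1,1]$. Lemma \ref{l:spec}(v) then shows that $\lambda_\infty\ge1$. Lemma \ref{l:spec}(iii) with $\theta=\eta^{-1/4}$ gives $\PP(V<\eta T)\le e^{-(1-o(1))T}$.

Now let $x\to\infty$ and $\ln x=o(T)$. We may assume that $x^2/T$ has a limit $\ell\in[0,\infty]$. The case $\ell=0$ is Theorem \ref{t:gauss}. If $0<\ell<2$, Proposition \ref{p:key} with $v=\eta T$ and Lemma \ref{l:low} give $\ln\PP(W^\eta>x)\sim-x^2/2$. If $\ell\ge2$, the previous case and monotonicity in $x$ give $\PP(W^\eta>x)\le e^{-(1-o(1))T}$, and \eqref{e:plateau} gives the matching lower bound. Lemma \ref{l:comp} completes the proof.
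\end{proof}

\section{Proof of Lemma \ref{l:stein}}\label{sec:5}

For a Lipschitz function $g$ put $\cG g=-\int_0^\infty\mathsf P_t(g-\mu(g))\dif t$. We claim that
\begin{equation}\label{e:schauder}
\|\nabla\cG g\|_\infty+\|\nabla^2\cG g\|_{C^{1/2}}\le C\Lip(g).
\end{equation}
Assume that $\mu(g)=0$ and $\Lip(g)=1$, and put $F=\cG g$. By Lemma \ref{l:known}(i), $\Lip(F)\le C$, and $F$ solves $\cL_0F=g$ weakly. Let $\varrho$ be a fixed smooth probability density with compact support, and put $\bar F=\varrho*F$. The derivatives of $\bar F$ of orders one to three are bounded. Moreover,
\[
\cL_0\bar F=\varrho*g+g_1,\qquad
g_1(y)=\int\varrho(y-z)\Ll\nabla P(z)-\nabla P(y),\nabla F(z)\Rr\dif z ,
\]
and $g_1$ is bounded and Lipschitz. So $u=F-\bar F$ is a bounded Lipschitz weak solution of
\[
\cL_0u-u=g-\varrho*g-g_1-u .
\]
The right side has $C^{1/2}$ norm at most $C$. For a given right side, weak solutions in $H^1(\mu)$ are unique, as one sees by testing the difference of two solutions against itself. Hence $u$ is the solution in Lemma \ref{l:known}(ii), and \eqref{e:schauder} follows. This proves the assertions about $f_0=\cG h$.

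For $g\in C^{1/2}$, let $u=(\cL_0-1)^{-1}g$ and put $\tilde\cG g=u-\cG u$. Since $\mu(u)=-\mu(g)$, we have $\cL_0\tilde\cG g=g-\mu(g)$. The bound \eqref{e:schauder} holds for $\tilde\cG$, with $\|g\|_{C^{1/2}}$ on the right. As $\Sigma\in C^{1/2}$, for small $\eta$ a Neumann series solves
\[
g+\frac\eta2\Ll\Sigma,\nabla^2\tilde\cG g\Rr_{\mathrm{HS}}=-\frac\eta2\Ll\Sigma,\nabla^2f_0\Rr_{\mathrm{HS}}
\]
with $\|g\|_{C^{1/2}}\le C\eta$. The function $\tilde f=f_0+\tilde\cG g$ then satisfies $\cL\tilde f=h-\mu(h)-\mu(g)$. Integration against $\pi$ gives $\pi(h)-\mu(h)=\mu(g)=O(\eta)$. By It\^o's formula and ergodicity, $f=\tilde f-\pi(\tilde f)$. The derivatives of $f-f_0$ are therefore those of $\tilde\cG g$, which are $O(\eta)$. \qed

\section{Estimates for the Langevin diffusion}\label{sec:6}

\begin{proof}[Proof of Lemma \ref{l:LZ}]
By reversibility, $\hat X_s=X_{t-s}$ solves the same SDE as $X$, with a Brownian motion $\hat B$ in its own filtration. For a Lipschitz function $g$ put
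\[
M^g_s=\int_0^s\Ll\nabla g(X_w),\dif B_w\Rr,\qquad\hat M^g_s=\int_0^s\Ll\nabla g(\hat X_w),\dif\hat B_w\Rr .
\]
At time $t$ both martingales have quadratic variation $\Gamma(g)=\int_0^t|\nabla g(X_s)|^2\dif s$. Adding and subtracting It\^o's formulas for $X$ and $\hat X$ gives the identities of \cite{LZ}:
\begin{gather}
S_t=-\tfrac12\big(M^{f_0}_t+\hat M^{f_0}_t\big),\label{e:LZ1}\\
g(X_s)-g(X_{s'})=\tfrac12\big(M^g_s-M^g_{s'}\big)-\tfrac12\big(\hat M^g_{t-s'}-\hat M^g_{t-s}\big),\qquad s'\le s\le t.\label{e:LZ2}
\end{gather}
The second extends from smooth to Lipschitz $g$ by approximation in $H^1(\mu)$. Take $s'=k\eta$ in \eqref{e:LZ2}, integrate over $s\in[k\eta,(k+1)\eta]$ and sum over $k$. This gives
\[
\mathcal R(g):=\int_0^tg(X_s)\dif s-\eta\sum_{k<n}g(X_{k\eta})
=\frac12\int_0^t\chi_s\,\dif M^g_s-\frac12\int_0^t\chi_{t-s}\,\dif\hat M^g_s ,
\]
where $\chi_s=\eta\lceil s/\eta\rceil-s\in[0,\eta]$.

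A continuous martingale started at zero satisfies $\PP(|M_t|>r\sqrt v,\ \Ll M\Rr_t\le v)\le2e^{-r^2/2}$. Apply this to the six martingales that appear in \eqref{e:LZ1}, in $\mathcal R(h)$ and in $\mathcal R(|\nabla f_0|^2)$. We have $\Gamma(h)\le CT$. Since $\nabla^2f_0$ is bounded, we also have
\[
\Gamma(|\nabla f_0|^2)\le CV_t .
\]
So outside an event of probability at most $12e^{-r^2/2}$, the inequality $V_t\le v$ implies
\[
|S_t|\le r\sqrt v,\qquad|\mathcal R(h)|\le C\eta r\sqrt T,\qquad|\mathcal R(|\nabla f_0|^2)|\le C\eta r\sqrt v .
\]
By Lemma \ref{l:stein}, $|S_t^\eta-S_t|\le|\mathcal R(h)|+C\eta T$. Let $V'=V_t-\mathcal R(|\nabla f_0|^2)$ be the Riemann sum of $|\nabla f_0|^2$. Then $\sqrt{V'}\le\sqrt v+C\eta r$. Lemma \ref{l:stein} and Minkowski's inequality give $|\sqrt{V^\eta_t}-\sqrt{V'}|\le C\eta\sqrt T$. The bound on $V_t^\eta-V_t$ follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:low}]
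Fix $\e>0$ and put $a=(1+\e)x/\sqrt T$. Let $\tilde\PP$ be the law on $[0,T]$ of the stationary diffusion with drift $-\nabla\tilde P$ and invariant measure $\tilde\mu$. Its relative entropy with respect to the law of $X$ is
\[
\mathcal H=\tilde\mu\Big(\ln\frac{\dif\tilde\mu}{\dif\mu}\Big)+\frac T2\,\tilde\mu\big(|\nabla\tilde P-\nabla P|^2\big).
\]
By \eqref{e:ent}, it suffices to choose $\tilde P$ so that $\mathcal H\sim Ta^2/2$ and $S/(a\sqrt{TV})\to1$ in $\tilde\PP$-probability. Passing to subsequences, we may assume that $a$ is bounded or that $a\to\infty$.

\textit{a) Bounded $a$.} Take $\tilde P=P+\theta f_0$, with invariant measure $\mu_\theta\propto e^{-2\theta f_0}\mu$. The function $v(\theta)=\mu_\theta(|\nabla f_0|^2)$ is continuous and positive.

We claim that $\theta^2v(\theta)$ is unbounded. It equals $2\cE_0(u_\theta)$, where $u_\theta=(\dif\mu_\theta/\dif\mu)^{1/2}$. If it were bounded, then along some sequence $\theta\to\infty$ the functions $u_\theta$ would converge a.e. and in $L^2(\mu)$ to some $u\in H^1(\mu)$ with $\mu(u^2)=1$. Since $u_\theta(y)/u_\theta(z)=e^{-\theta(f_0(y)-f_0(z))}$, both $f_0$ and $u$ would be a.e. constant on $\{u>0\}$. An indicator function in $H^1(\mu)$ is constant, so $f_0$ would be constant. This is impossible because $h$ is not constant.

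We can therefore choose a bounded $\theta$ with $\theta^2v(\theta)=a^2$. Then $\theta\sqrt T\to\infty$ and $\mathcal H=Ta^2/2+O(1)$. The invariance of $\mu_\theta$, applied to $f_0$, gives $\mu_\theta(\bar h)=\theta v(\theta)$. So $S$ and $V$ have $\tilde\PP$-means $T\theta v(\theta)$ and $Tv(\theta)$. Since $\nabla f_0$ is bounded and Lipschitz, Lemma \ref{l:known}(i) applies uniformly for bounded $\theta$. It shows that both variances are $O(T)$, which gives the required convergence.

\textit{b) Large $a$.} In this case $f_0$ has a nondegenerate local minimum $z_0$. Put $b=\frac12\tr H$ and $\theta=a^2/b$, and take $\tilde P(y)=\frac\theta2\Ll y-z_0,H(y-z_0)\Rr$. Under $\tilde\PP$ we have $X_s=z_0+\theta^{-1/2}O_{\theta s}$, where $O$ is a stationary Ornstein--Uhlenbeck process with drift $-HO$. Note that $\E|HO_0|^2=b$, and that $\sqrt\theta\,\nabla f_0(z_0+\theta^{-1/2}O_0)\to HO_0$ in $L^2$. Hence $S/T\to\bar h(z_0)=b$ and, by the ergodic theorem, $\theta V/T\to b$ in probability. Finally, $\mathcal H=O(\ln\theta)+(1+o(1))T\theta b/2$.
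\end{proof}

\appendix

\section{Proof of Lemma \ref{l:spec}}\label{app:A}

Put $U=\frac12(|\nabla P|^2-\Delta P)$. Assumption \ref{a1} gives $c|y|^2-C\le U(y)\le C(1+|y|^2)$ a.e. The map $w\mapsto e^Pw$ is unitary from $L^2(\R^d)$ to $L^2(\mu)$, and integration by parts gives
\begin{equation}\label{e:gs}
\cE_0(e^Pw)=\int\Big(\frac12|\nabla w|^2+Uw^2\Big)\dif y .
\end{equation}
This proves the inequality in (i), and compactness follows from Rellich's theorem. Hence a minimizer exists. If $\lambda(\theta)=0$ for some $\theta>0$, the minimizer is constant and $\nabla f_0=0$, which is excluded. For (v), take a limit point of the minimizers as $\theta\to\infty$, weakly in $H^1(\mu)$ and strongly in $L^2(\mu)$.

By \eqref{e:gs}, $\cL_0$ is unitarily equivalent to $\frac12\Delta-U$. Since $U\ge-C$, the Feynman--Kac formula gives (ii). It also shows that
\[
\E\big[u(X_0)u(X_t)e^{-\theta^2V_t}\big]=\Ll u,e^{-t\mathsf H}u\Rr_{L^2(\mu)},
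\]
where $\mathsf H$ is the operator of the form $\cE_\theta$. The first bound in (iii) follows by taking $u=1$ and using Markov's inequality. The second is Jensen's inequality for the spectral measure of $u$.

For the upper bound in (iv), insert in \eqref{e:gs} a fixed bump function rescaled to $B(z,r)$. For the lower bound, let $u\in C_c^\infty$ with $\mu(u^2)=1$, and put $g=\max(-1,\min(\bar h,1))$. Since $\bar h=\cL_0f_0$,
\begin{align*}
\theta\mu\big(\min(\bar h^2,1)u^2\big)&\le\theta\mu(g\bar hu^2)=-\frac\theta2\mu\big(\Ll\nabla f_0,\nabla(gu^2)\Rr\big)\\
&\le C\theta\mu\big(|\nabla f_0|\,|u|\,(|\nabla u|+|u|)\big)\le C(\cE_\theta(u)+1).
\end{align*}
Add the inequality in (i), and use $\cE_\theta(u)\ge\lambda(1)>0$ to absorb the constant. \qed

\section{Proof of Lemma \ref{l:comp}}\label{app:B}

Assumption \ref{a1} gives, for small $\eta$,
\begin{equation}\label{e:drift}
|y-\eta\nabla P(y)|^2\le(1-c\eta)|y|^2+C\eta .
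\end{equation}
Let $n=O(\eta^{-2})$. Write $\mathbb S_y$, $\mathbb U_y$ and $\mathbb D_y$ for the laws of $n$ steps, started at $y$, of the SGLD, of the chain with exact gradients, and of the sampled diffusion.

\textit{a) A common starting point.} We claim that for $p>1$, $\e>0$ and small $\eta$,
\begin{equation}\label{e:same}
\mathbb S_y(A)^p\le Ce^{\e|y|^2}\mathbb D_y(A),\qquad\mathbb D_y(A)^p\le Ce^{\e|y|^2}\mathbb S_y(A).
\end{equation}
By H\"older's inequality, it suffices to show the following for every integer $q$, positive or negative. For small $\eta$, the $q$th moments of $\dif\mathbb S_y/\dif\mathbb U_y$ and $\dif\mathbb D_y/\dif\mathbb U_y$ under $\mathbb U_y$ are at most $C_q\exp\{C_q\eta^2|y|^2\}$.

For a step from $z$ to $z-\eta\nabla P(z)+\sqrt\eta\,\xi$, the likelihood ratio of the first two chains is
\[
\ell(\xi)=\E_\zeta\exp\big\{-\sqrt\eta\Ll N(z,\zeta),\xi\Rr-\eta|N(z,\zeta)|^2/2\big\}.
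\]
Let $q\ge2$ and let $N_1,\dots,N_q$ be independent copies of $N(z,\zeta)$. Then
\[
\E\ell^q=\E\exp\Big\{\eta\sum_{i<j}\Ll N_i,N_j\Rr\Big\}\le1+C_q\eta^2,
\]
because the sum is centred and has an exponential moment, uniformly in $z$. Jensen's inequality gives $\ell\ge e^{-C\eta}\ge1/2$. For $q<0$ we thus have $\ell^q\le1+q(\ell-1)+C_q(\ell-1)^2$, and again $\E\ell^q\le1+C_q\eta^2$. Successive conditioning bounds the moments of the product by $e^{C_qn\eta^2}$.

Next, interpolate the exact gradient chain by $\dif Y_t=-\nabla P(Y_{\eta\lfloor t/\eta\rfloor})\dif t+\dif B_t$, and put
\[
J=\int_0^{n\eta}\big|\nabla P(Y_t)-\nabla P(Y_{\eta\lfloor t/\eta\rfloor})\big|^2\dif t,\qquad
\beta_k=\eta^{-1}\max_{s\le\eta}|B_{k\eta+s}-B_{k\eta}|^2 .
\]
The $\beta_k$ are i.i.d., their law does not depend on $\eta$, and they have an exponential moment. By \eqref{e:drift} and Young's inequality, $|Y_{(k+1)\eta}|^2\le(1-c\eta)|Y_{k\eta}|^2+C\eta+C\beta_k$. Summing over $k$, we get
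\[
J\le C\sum_{k<n}\big(\eta^3(1+|Y_{k\eta}|^2)+\eta^2\beta_k\big)\le C\eta^2\Big(|y|^2+n+\sum_{k<n}\beta_k\Big).
\]
Hence $\E e^{sJ}\le\exp\{Cs\eta^2(|y|^2+n)\}$ for each fixed $s>0$ and small $\eta$. In particular Novikov's condition holds. By the Cauchy--Schwarz inequality, the $q$th moment of the Girsanov density is at most $(\E e^{(2q^2-q)J})^{1/2}$. Conditioning on the sampled path does not increase this moment. This proves \eqref{e:same}.

\textit{b) Changing the starting point.} For $0\le g\le1$, we have Wang's Harnack inequality
\[
(\mathsf P_1g(z))^p\le e^{C_p|z-z'|^2}\,\mathsf P_1g(z').
\]
To see it, shift a solution started at $z$ by $(1-t)(z'-z)$. The shifted process starts at $z'$, has the same endpoint, and has an extra drift bounded by $(1+L)|z-z'|$. The inequality then follows from Girsanov's theorem and H\"older's inequality.

Two solutions driven by the same Brownian motion satisfy $|X^y_s-X^{y'}_s|^2\le e^{-2K_1s}|y-y'|^2+K_2/K_1$. Apply the Harnack inequality at time $s=t-1$ and use Jensen's inequality. We find $t_0=t_0(p,\e)$ such that
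\begin{equation}\label{e:harn}
(\mathsf P_tg(y))^p\le Ce^{\e|y-y'|^2}\,\mathsf P_tg(y'),\qquad t\ge t_0 .
\end{equation}

\textit{c) Tails of $\pi_\eta$.} By Assumption \ref{a2}, $\E e^{\Ll w,\xi-\sqrt\eta N\Rr}\le e^{|w|^2}$ for all $w$ when $\eta$ is small. Write $e^{s|z|^2}=\E e^{\sqrt{2s}\Ll z,\xi'\Rr}$ with an independent standard normal vector $\xi'$. For a small fixed $s>0$, \eqref{e:drift} then gives
\begin{align*}
\E\big[e^{s|\omega_1|^2}\mid\omega_0=y\big]
&\le(1-4s\eta)^{-d/2}\exp\Big\{\frac{s|y-\eta\nabla P(y)|^2}{1-4s\eta}\Big\}\\
&\le\exp\{(1-c\eta)s|y|^2+C\eta\}.
\end{align*}
Start the chain at $0$ and iterate with Jensen's inequality. This yields $\sup_k\E e^{s|\omega_k|^2}\le C$, and so $\pi_\eta(e^{s|y|^2})\le C$ by ergodicity and Fatou's lemma. For small $s$ the same bound holds for $\mu$.

\textit{d) Conclusion.} Put $k_0=\lceil t_0/\eta\rceil$ and $n=k_0+m$. Let $A'$ be the event that the $m$ points starting at index $k_0$ form an element of $A$. By stationarity,
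\[
\PP(\boldsymbol\omega\in A)=\int\mathbb S_y(A')\,\pi_\eta(\dif y),\qquad
\PP(\mathbf X\in A)=\int\mathbb D_{y'}(A')\,\mu(\dif y').
\]
The function $y\mapsto\mathbb D_y(A')$ has the form $\mathsf P_{k_0\eta}g$ with $0\le g\le1$. So \eqref{e:same} and \eqref{e:harn} give
\[
\mathbb S_y(A')\le Ce^{3\e(|y|^2+|y'|^2)}\,\mathbb D_{y'}(A')^{1/p^2},
\]
and the same inequality with $\mathbb S_y$ and $\mathbb D_{y'}$ exchanged. Integrate against $\pi_\eta\otimes\mu$ and apply H\"older's inequality. By c), the exponential factor contributes a constant if $\e$ is small enough in terms of $p$. This proves the lemma with exponent $p^2$, and $p>1$ was arbitrary. \qed

\begin{thebibliography}{99}

\bibitem{AC} R. Altmeyer and J. Chorowski. Estimation error for occupation time functionals of stationary Markov processes. \emph{Stochastic Process. Appl.} 128 (2018), 1830--1848.

\bibitem{CJLW} P. Chen, H. Jiang, J. Lu and J. Wang. Normalized and self-normalized Cram\'er-type moderate deviations for stochastic gradient descent. arXiv:2612.07081.

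\bibitem{CJW} P. Chen, H. Jiang and J. Wang. Central limit theorem and Cram\'er-type moderate deviations for Milstein scheme. arXiv:2510.03053.

\bibitem{DFL} H. Dai, X. Fan and J. Lu. Self-normalized Cram\'er-type moderate deviation of stochastic gradient Langevin dynamics. arXiv:2410.22047.

\bibitem{DNR} A. Das, D. Nagaraj and A. Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. \emph{Conference on Learning Theory}, 2023.

\bibitem{Eberle} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166 (2016), 851--886.

\bibitem{FHX} X. Fan, H. Hu and L. Xu. Cram\'er-type moderate deviations for Euler--Maruyama scheme for SDE. arXiv:2209.06475.

\bibitem{FS} X. Fan and Q.-M. Shao. Cram\'er's moderate deviations for martingales with applications. arXiv:2204.02562.

\bibitem{Faure} M. Faure. Self-normalized large deviations for Markov chains. \emph{Electron. J. Probab.} 7 (2002).

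\bibitem{GT} A. Ganesh and K. Talwar. Faster differentially private samplers via R\'enyi divergence analysis of discretized Langevin MCMC. \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{GS} A. Ganguly and P. Sundar. Inhomogeneous functionals and approximations of invariant distributions of ergodic diffusions: error analysis through central limit theorem and moderate deviation asymptotics. arXiv:1805.06388.

\bibitem{JSW} B.-Y. Jing, Q.-M. Shao and Q. Wang. Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31 (2003), 2167--2215.

\bibitem{Jirak} M. Jirak. Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925.

\bibitem{KP} N. V. Krylov and E. Priola. Elliptic and parabolic second-order PDEs with growing coefficients. \emph{Comm. Partial Differential Equations} 35 (2010), 1--22. Theorem numbers refer to arXiv:0806.3100.

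\bibitem{LTX} J. Lu, Y. Tan and L. Xu. Central limit theorem and self-normalized Cram\'er-type moderate deviation for Euler--Maruyama scheme. \emph{Bernoulli} 28 (2022), 937--964.

\bibitem{LZ} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158 (1988), 249--271.

\bibitem{Myk95} P. A. Mykland. Dual likelihood. \emph{Ann. Statist.} 23 (1995), 396--421.

\bibitem{Myk99} P. A. Mykland. Bartlett identities and large deviations in likelihood theory. \emph{Ann. Statist.} 27 (1999), 1105--1117.

\bibitem{RRT} M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{Conference on Learning Theory}, 2017.

\bibitem{Shao} Q.-M. Shao. Self-normalized large deviations. \emph{Ann. Probab.} 25 (1997), 285--328.

\bibitem{Wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109 (1997), 417--424.

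\bibitem{WT} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{International Conference on Machine Learning}, 2011.

\end{thebibliography}
\end{document}
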